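# Long Undirected Rigid Formations Can Flutter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an undirected rigid formation, both agents on each link try to hold that link at a prescribed length. Mou, Morse, Belabbas, Sun and Anderson showed that if neighbors disagree about these lengths by sufficiently small amounts, then under the usual gradient law an infinitesimally rigid planar formation which starts near its target settles into a rigid motion, typically a rotation. This paper determines how small the mismatches must be as the number $n$ of agents grows, for triangulated formations with bounded degrees and triangles of controlled size and shape. Mismatches of at most $cn^{-3}$ per link are always small enough, and the exponent cannot be improved. For a strip of equilateral triangles and every large $n$, there is an open set of mismatches of size at most $Cn^{-3}$ under which almost every solution starting near the target flutters forever. The angle between two of its links keeps varying by at least a constant independent of $n$, although the distance errors are eventually $O(n^{-1/2})$. For independent, identically distributed, zero-mean mismatches on the strip, the probability of settling tends to one if the standard deviation is $o(n^{-5/2})$, and it need not do so if the standard deviation is $O(n^{-5/2})$.

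## I. Introduction

Graph rigidity lets a large team of mobile agents hold a shape while each agent watches only a few neighbors. The gradient law of [2] does this by making both ends of every link responsible for its length. In [1] it was discovered that a small disagreement between the two ends does more than distort the shape. The shape converges, but the formation generally keeps moving as a rigid body along a circle.

This finding has been extended to three dimensions [3], to second-order agents [4], and recently to a general class of geometric constraints [5]. Estimators which remove the motion are developed in [5], [6]. The convergence results for the uncompensated law share one hypothesis: the formation is fixed first, and the mismatch is then taken to be sufficiently small. They do not say whether sensors which are accurate enough for a small formation remain so for a large one built from the same triangles. Nor do they say what replaces the circular orbit when the sensors are not accurate enough. Mismatches are known to be able to destabilize flexible formations [7], and size-dependent stability margins are known for linear formation models [8]. We know of no earlier sharp bound for the rigid formations of [1].

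This paper gives such a bound for triangulated formations with bounded degrees, bounded edge lengths, and triangle areas bounded below. For solutions starting near the target, we prove the following.

1. Mismatches of at most $cn^{-3}$ per link always lead to a rigid motion (Theorem 1).
2. For a long strip of equilateral triangles, suitable mismatches of size $Cn^{-3}$ leave no stable rigid motion near the target. Almost every solution bends back and forth forever, through an angle which does not shrink as $n$ grows (Theorem 3).
3. For independent, identically distributed, zero-mean mismatches on the strip, the critical order of the standard deviation is $n^{-5/2}$ (Corollary 1).

The second statement is the main one. It shows that what fails beyond the threshold is the convergence of the shape itself, and not just its accuracy.

The mechanism comes from mechanics. A mismatch pushes an agent along a link, and the push turns as the link turns. Such *follower forces* make beams flutter [9]. Their effect on anchored, overdamped filaments has been studied by simulation, numerical stability analysis and weakly nonlinear expansions [10]–[12]. We borrow this picture, along with the classical idea of integrating the statics of such a beam from its free end, but we use no result from these papers. Our formation is discrete and unanchored, so we must also exclude every bent shape which could rotate or drift steadily.

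### A. Organization

In §I-B we define the formations to be studied, and in §II we recall the model. In §III we derive an error system with bounds uniform in $n$ and use it to prove convergence for small mismatches. In §IV we design an unstable load for a beam and convert it into a mismatch for the strip. In §V-A we show that this mismatch leaves only one equilibrium shape, which is unstable. In §V-B we prove that the strip flutters and treat random mismatches. Three technical lemmas are proved in the appendix.

### B. Graph Rigidity

We identify the plane with $\mathbb C$ and give $\mathbb C^n$ the real inner product $\langle a,b\rangle=\operatorname{Re}\sum\bar a_kb_k$. Adjoints are marked by $\top$, and $\|\cdot\|$ is the Euclidean or operator norm. A *formation* $\{\mathbb G,x\}$ is a graph on agents $1,\dots,n$ together with positions $x\in\mathbb C^n$. It is *infinitesimally rigid* if the only velocities preserving its edge lengths to first order are real combinations of $\mathbf 1$, $\mathrm i\mathbf 1$ and $\mathrm ix$.

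Fix $\Delta>0$. A target formation $\{\mathbb G,y\}$ with $n\ge3$ is *$\Delta$-triangulated* if:

- agents 1 and 2 are adjacent;
- each agent $k\ge3$ has exactly two neighbors with smaller labels, and these are adjacent to each other;
- all degrees and edge lengths are at most $\Delta$, and all triangles have area at least $1/\Delta$.

Every formation with the same edge lengths is then infinitesimally rigid, so the standing assumptions of [1] hold. The letters $c,C$ denote positive constants which may change from line to line and may depend on $\Delta$, but never on $n$.

## II. Undirected Formations

For each edge put $e_{jk}=|x_j-x_k|^2-|y_j-y_k|^2$, and let $V=\frac14\|e\|^2$. Orient the edges. On an edge $j\to k$, agent $k$ uses the correct squared target distance, while agent $j$ uses a value which is smaller by $\mu_{jk}$. The *overall system* of [1] is

$$\frac{dx}{dt}=-\nabla V(x)+F_\mu(x),\qquad F_\mu(x)_j=\sum_{k:\,j\to k}\mu_{jk}(x_k-x_j).\tag{1}$$

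A *rigid motion* is a solution whose shape is constant. By symmetry it is at rest, translates at constant velocity, or rotates uniformly about a fixed point.

**Strip Example:** Let

$$y_k=\frac k2+\mathrm i(-1)^k\frac{\sqrt3}{4},\qquad k=1,\dots,n,$$

with edges $k\to k+1$ and $k\to k+2$. This is a row of unit equilateral triangles, and it is 4-triangulated. We call it the *strip*.

Divide its edges $k\to k+a$ into four classes according to $a\in\{1,2\}$ and the parity of $k$, and order each class by $k$. Let $\|\mu\|_*$ be the largest absolute value of the sum of $\mu$ over an initial segment of a class.

## III. Error System

As in [1], we separate the shape of the formation from its position. Here the coordinates must also be scaled so that the estimates do not depend on $n$.

### A. Error System Definition

Let $p(2)=1$, and for $k\ge3$ let $p(k)$ be the larger of the two earlier neighbors of $k$. Write

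$$z_k=x_k-x_{p(k)}=z_k^0e^{\rho_k+\mathrm i\theta_k},\qquad z_k^0=y_k-y_{p(k)},$$

and put $\kappa_k=\theta_k-\theta_{p(k)}$ for $k\ge3$. The vector

$$q=\sqrt n\,(\rho,\kappa)\in\mathbb R^{2n-3}$$

determines the shape. We write $q_k$ for the components belonging to agent $k$. With $x_c$ the centroid,

$$x=x_c\mathbf 1+n^{3/2}e^{\mathrm i\theta_2}X(q),$$

where $X(q)$ has zero mean. Functions of $q$ are always evaluated with $\theta_2=0$.

Let $P(q)$ be the orthogonal projection onto the complement of the real span of $\mathbf 1,\mathrm i\mathbf 1,\mathrm iX$. Define

$$W=nV,\qquad f=n^{5/2}F_\mu,\qquad B=P\,DX,\qquad \alpha=\alpha_\mu=B^\top f,$$

where $D$ denotes differentiation in $q$. For a small constant $c_0\le1/20$, let $\mathcal Q=\{q:\|q\|_\infty<c_0\sqrt n\}$. Let $\mathcal A$ be the set of $x$ whose shape is in $\mathcal Q$, and let

$$\mathcal A_\delta=\{x\in\mathcal A:\|(\rho,\kappa)\|<\delta\}.$$

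**Lemma 1.** *The constant $c_0$ can be chosen so that the following hold on $\mathcal Q$.*

1. *$cI\le D^2W\le CI$ and $\|D^2W(q)-D^2W(0)\|\le C\|q\|$.*
2. *$\|B\|+\|DB\|\le C$, and $\|B\xi\|_\infty\le C\|X\|_\infty\|\xi\|$ for every $\xi$.*
3. *$\|f\|+\|\alpha\|+\|D\alpha\|\le Cn^{5/2}\|\mu\|$.*

The proof is in the appendix. By the first statement, $\|q\|$, $\|\nabla W\|$, $\sqrt W$ and $\sqrt n\|e\|$ are all comparable on $\mathcal Q$.

Put $s=t/n^4$, and let a dot denote $d/ds$. Projecting (1) gives the *error system*

$$B^\top B\,\dot q=-\nabla W+\alpha.\tag{2}$$

The matrix $B$ is injective because $(x_c,\theta_2,q)$ are coordinates, so (2) is a smooth differential equation on $\mathcal Q$. Its equilibria are the shapes of rigid motions. Let

$$u=B\dot q,\qquad E=\|u\|^2 .$$

Then $n^{-3}\sqrt E$ is the root mean square speed of the agents relative to the best fitting rigid velocity field. From (2) and its time derivative,

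$$\dot W=-E+\langle\alpha,\dot q\rangle=-E+\langle f,u\rangle,\tag{3}$$

$$\tfrac12\dot E=-\langle\dot q,(D^2W-D\alpha)\dot q\rangle-\langle u,DB[\dot q]\dot q\rangle.\tag{4}$$

### B. Exponential Convergence

**Theorem 1.** *For each $\Delta$ there is a $\delta>0$ with the following property. For any $\Delta$-triangulated target with any orientation, if $\|\mu\|\le\delta n^{-5/2}$, then every solution starting in $\mathcal A_{\delta/\sqrt n}$ converges exponentially fast to a rigid motion. In particular this holds if $\|\mu\|_\infty\le\frac12\delta n^{-3}$.*

The proof uses the following lemma.

**Lemma 2.** *There is an $\epsilon_0>0$ with the following property. Suppose $\|\alpha\|+\|D\alpha\|\le\epsilon_0$ on the ball $\|q\|\le c_0$. If at some time $\|q\|<c_0$ and $E\le\epsilon_0^2$, then $x$ converges exponentially fast to a rigid motion.*

**Proof of Lemma 2:** While $q$ is in the ball and $E\le4\epsilon_0^2$, Lemma 1, (2) and (4) give

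$$\|q\|\le C\epsilon_0,\qquad \dot E\le-c\|\dot q\|^2\le-cE,$$

provided $\epsilon_0$ is small. So both conditions persist, and $E$ decays exponentially. Since $\int_s^{s+1}\|\dot q\|^2\le CE(s)$, the shape converges exponentially fast to an equilibrium.

By symmetry, $\dot\theta_2$ and $e^{-\mathrm i\theta_2}\dot x_c$ are smooth functions of $q$, so they also converge exponentially fast. Integrating the first and then the second proves the lemma. ∎

**Proof of Theorem 1:** By Lemma 1 and (3), $\dot W\le-E/2+C\delta^2$. Also $W(0)\le C\delta^2$. Thus $\|q\|\le C\delta$ on $[0,1]$ and $\int_0^1E\le C\delta^2$. For small $\delta$, Lemma 2 applies at some time in $[0,1]$. ∎

**Strip Example Continued:** On the strip, mismatches of opposite signs can cancel.

**Theorem 2.** *There is a $\delta>0$ such that, for the strip, the conclusion of Theorem 1 holds whenever $\|\mu\|_*\le\delta n^{-2}$.*

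We need the following estimates, which are proved in the appendix.

**Lemma 3.** *For the strip, $\|\alpha_\mu\|\le Cn^2\|\mu\|_*(1+\|q\|)$ on $\mathcal Q$. If $\|q\|\le c_0$, then $\|D\alpha_\mu\|\le Cn^2\|\mu\|_*$, and for every $\xi$,*

$$|\langle\alpha_\mu,\xi\rangle|\le Cn^2\|\mu\|_*\|B\xi\|^{1/2}\|\xi\|^{1/2},\qquad |\langle B\xi,DB[\xi]\xi\rangle|\le C\|B\xi\|^2\|\xi\|.$$

**Proof of Theorem 2:** While $\|q\|\le c_0$, Lemma 3, (3) and (4) give

$$\dot W\le-E+C\delta E^{1/4}\|\dot q\|^{1/2},\qquad \tfrac12\dot E\le-c\|\dot q\|^2+CE^2.$$

By Young's inequality,

$$C\delta E^{1/4}\|\dot q\|^{1/2}\le E/4+cs\|\dot q\|^2+C\delta^2s^{-1/2}.$$

Hence $\Phi=W+sE/2$ satisfies

$$\dot\Phi\le-(\tfrac14-C\Phi)E+C\delta^2s^{-1/2}.$$

Since $\Phi(0)\le C\delta^2$, for small $\delta$ we have $\Phi\le C\delta^2$ throughout $[0,1]$. Lemma 2 applies at $s=1$. ∎

## IV. Beam Subsystem

From now on the formation is the strip. We will choose a mismatch for which the small bending modes of a long strip approach those of the free beam

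$$v''''+gv''+\tfrac\lambda6v=0\ \text{ on }[0,1],\qquad v''=v'''=0\ \text{ at }0\text{ and }1.\tag{5}$$

Here $\lambda$ is the growth rate and $g$ describes the load.

For $w\in L^2(0,1)$, let $Jw$ be the function which has second derivative $w$ and is orthogonal to the affine functions. The operator $J$ is trace class, being two integrations followed by a projection. On complex $L^2(0,1)$ define

$$T(\lambda)=I+J^\top\big(\tfrac\lambda6J+g\big).$$

If $v$ solves (5), then $T(\lambda)v''=0$. Indeed, $J^\top$ annihilates affine functions, and integration by parts gives $J^\top v''''=v''$.

**Proposition 1.** *There is a constant $C$ such that, for arbitrarily small $\ell>0$, there is a smooth real function $g$ with these properties.*

1. *$g$ is supported in $[0.9\ell,1.1\ell]$, $|g|\le C\ell^{-2}$, and $|g'|\le C\ell^{-3}$.*
2. *$T(\lambda)$ is invertible except on a discrete set. This set misses the imaginary axis and contains a point $\lambda_1$ with $\operatorname{Re}\lambda_1>0$.*

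**Proof of Proposition 1:** We first choose an unstable mode and then solve for the load. Take a large $L=1/\ell\in\pi/2+2\pi\mathbb N$, and set

$$v_-(\tau)=A(\cosh\tau\sin\tau+\sinh\tau\cos\tau),\qquad v_+(\tau)=2e^{-L}\cosh(L-\tau)\cos(L-\tau),$$

with $A$ chosen so that $v_-(1)=v_+(1)$. Both functions solve $v''''+4v=0$. The second and third derivatives of $v_-$ vanish at $0$, and those of $v_+$ vanish at $L$.

As $L\to\infty$, $v_+$ tends to $e^{-\tau}\sin\tau$ with all derivatives on $[0.9,1.1]$. So $A$ has a positive limit. On this interval, uniformly for large $L$,

$$v_-'\ge c,\qquad v_+'\le-c,\qquad v_\pm''\le-c.$$

Fix a smooth convex function $\psi$, independent of $L$, with $\psi(a)=|a|/2$ outside a sufficiently short interval about $0$. On $[0.9,1.1]$ put

$$v=\tfrac12(v_-+v_+)-\psi(v_--v_+).$$

This equals $v_-$ near $0.9$ and $v_+$ near $1.1$, so it extends by $v_-$ and $v_+$ to a smooth function on $[0,L]$. Since $|\psi'|\le1/2$, on $[0.9,1.1]$ we have

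$$v''=(\tfrac12-\psi')v_-''+(\tfrac12+\psi')v_+''-\psi''\,(v_-'-v_+')^2\le-c.$$

Let $g_0=-(v''''+4v)/v''$ there, and $g_0=0$ elsewhere. Then $g_1(\sigma)=\ell^{-2}g_0(\sigma/\ell)$ has property 1. Moreover $v(\sigma/\ell)$ solves (5) with $g=g_1$ and $\lambda=24\ell^{-4}$.

It remains to remove imaginary eigenvalues. Consider the Fredholm determinant

$$\phi(\lambda,\gamma)=\det\Big(I+J^\top\big(\tfrac\lambda6J+\gamma g_1\big)\Big).$$

It is entire on $\mathbb C^2$, and it vanishes exactly when the operator has a nonzero null vector $w$ [13]. In that case

$$\Big|\,\|w\|^2+\tfrac\lambda6\|Jw\|^2\Big|\le|\gamma|\,\|g_1\|_\infty\|w\|\,\|Jw\|.$$

If $\operatorname{Re}\lambda\ge0$, this forces $\gamma\ne0$ and $|\lambda|\le3|\gamma|^2\|g_1\|_\infty^2$. In particular $\phi(\cdot,\gamma)$ never vanishes identically.

Let $Z=\{(\lambda,\gamma):\phi(\lambda,\gamma)=\phi(-\lambda,\gamma)=0\}$. One of $\pm\lambda$ has nonnegative real part, so the projection of $Z$ to the $\gamma$-plane is proper and misses $0$. By Remmert's theorem, a proper holomorphic image of an analytic set is analytic [14]. The image of $Z$ is therefore discrete.

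Choose a real $\gamma$ outside this image and close to $1$, and put $g=\gamma g_1$. The zeros of $\phi(\cdot,\gamma)$ are symmetric under conjugation, so none is imaginary. By Hurwitz's theorem, one lies near $24\ell^{-4}$. ∎

Given such a $g$, extended by zero, put $G_k=\frac32g(k/n)$ and define

$$\mu^0_{k,k+1}=0,\qquad \mu^0_{k,k+2}=n^{-2}(G_k-G_{k-2}).\tag{6}$$

Thus $\|\mu^0\|_\infty\le3\|g'\|_\infty n^{-3}$. We study $\mu=\mu^0+\nu$ under the assumption

$$n^2\|\nu\|_*\le\eta,\qquad n\ge1/\eta,\tag{7}$$

where $\eta$ is small. Until $\ell$ is fixed in §V-A, the constants $c,C$ do not depend on $\ell$, while those implied by $O(\cdot)$ may depend on $g$.

Direct substitution shows that

$$F_{\mu^0}=-\nabla U+n^{-5/2}f^a,\tag{8}$$

where

$$U=\frac1{2n^2}\sum_kG_k|x_{k+2}-x_k|^2,\qquad f^a_k=-\sqrt n\,G_{k-2}(x_{k+2}-2x_k+x_{k-2}).$$

The gradient term will be negligible, and $f^a$ will drive the motion. The second difference in $f^a_k$ equals $(z_{k+2}-z_k)+(z_{k+1}-z_{k-1})$, and $z^0_k$ has period two. Hence on $\mathcal Q$,

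$$|f_k^a|\le C\ell^{-2}\sum_{|j-k|\le2}|q_j|.\tag{9}$$

Set $B_0=B(0)$, $K=D^2W(0)$ and $\Lambda=Df^a(0)$, so that $\Lambda=O(1)$. Define

$$T_n(\lambda)=\lambda B_0^\top B_0+K-B_0^\top\Lambda.$$

**Lemma 4.** *Fix $g$ and assume (7).*

1. *On $\mathcal Q$, $\alpha=B^\top f^a+O(\eta(1+\|q\|))$.*
2. *If $\|q\|\le c_0$, then $D\alpha=B_0^\top\Lambda+O(\eta+\|q\|)$.*
3. *If $T$ is invertible on a compact set, then $T_n^{-1}$ exists and is uniformly bounded on that set for large $n$. The smallest singular value of $T_n(\lambda_1)$ tends to zero.*

The proof is in the appendix.

## V. Analysis of the Overall System

Instability of the straight strip is not enough, since the strip might buckle and then rotate in its new shape. We first rule this out and then study the motion which results.

### A. Equilibrium Analysis

**Proposition 2.** *If $\ell$ is sufficiently small, then for all sufficiently small $\eta$ and under (7), every $q\in\mathcal Q$ with $E\le\eta^2$ satisfies $\|q\|=O(\eta)$.*

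The idea is that the loaded part of the strip is close to a free end, so it can hold a bend only through its share of the formation's rigid velocity. That share is small when $\ell$ is small.

**Proof of Proposition 2:** Let $R=\sqrt n\|X\|_\infty$. Then $nR$ is the greatest distance from an agent to the centroid, and $R\le2$.

*Step 1: A rough bound.* Proposition 1 gives $\|\mu^0\|_1\le Cn^{-2}\ell^{-2}$. Thus, by Lemma 1,

$$|\langle\alpha_{\mu^0},\xi\rangle|\le Cn^{5/2}\|\mu^0\|_1\|B\xi\|_\infty\le C\ell^{-2}R\|\xi\|.$$

Lemma 3 gives $\|\alpha_\nu\|\le C\eta(1+\|q\|)$. For small $\eta$, (2) therefore yields

$$\|q\|\le C(1+\ell^{-2}R).\tag{10}$$

*Step 2: The loaded part has a small share of every rigid velocity.* We claim that

$$\|X\|^2\ge cR^3,\qquad \|X\|\ge\frac c{1+\|q\|}.\tag{11}$$

Consecutive agents are at most 2 apart. So at least $cnR$ agents lie at distance at least $nR/2$ from the centroid, which proves the first bound.

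For the second, let $m=20\lceil1+\|q\|\rceil$. If $n<4m$, use $\|X\|\ge c/n$, which follows from $|z_k|\ge1/2$. Otherwise take $m$ disjoint blocks of $\lfloor n/m\rfloor$ consecutive agents. Since $\|\kappa\|_1\le\|q\|$, at least half of the blocks have $\sum|\kappa_k|\le1/10$. Within such a block the agents advance by at least $1/4$ per step in a fixed direction, so the block contributes at least $cm^{-3}$ to $\|X\|^2$. This proves (11).

Let $N=\lfloor2\ell n\rfloor$, and let $\chi$ be the coordinate projection onto agents $1,\dots,N$. The norm of the positive semidefinite matrix $\chi(I-P)\chi$ is at most its trace, which is at most $4\ell+2\ell R^2/\|X\|^2$. By (10) and (11),

$$\frac{\ell R^2}{\|X\|^2}\le C\min\Big\{\frac\ell R,\ \ell R^2(1+\ell^{-2}R)^2\Big\}.$$

Using the first entry if $R\ge\ell^{4/5}$ and the second otherwise, we obtain

$$\|\chi(I-P)\chi\|\le C\ell^{1/5}.\tag{12}$$

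*Step 3: Integration from the free end.* By (2), (10) and Lemma 4,

$$\nabla W=DX^\top Pf^a+r,\qquad \|r\|=O(\eta).\tag{13}$$

Up to a rigid velocity field, the derivative of $x$ in $\rho_k$ or $\kappa_k$ is supported on the agents $j<k$, and its entries are at most $Ck$ in size. Since $Pf^a$ is orthogonal to rigid velocity fields, for $k\le N$ we have

$$|(DX^\top Pf^a)_k|\le Cn^{-2}N\sum_{j<k}|(Pf^a)_j|.\tag{14}$$

We also have the local bound

$$|q_k|\le C\sum_{|j-k|\le1}|(\nabla W)_j|.\tag{15}$$

To see this, use the edge lengths as coordinates. The derivative of $V$ in a length $a$ is $a(a^2-1)$. Also $(\rho_k,\kappa_k)$ depends only on the sides of triangle $(k-2,k-1,k)$, with bounded derivatives. The chain rule bounds the length errors of this triangle by the derivatives of $V$ in the coordinates of agents $k-1,k,k+1$. This gives (15).

For large $n$, $f^a_k$ vanishes when $k>N-3$. So $\chi Pf^a=f^a-\chi(I-P)\chi f^a$. Combining (9) and (12)–(15) gives, for $k\le N$,

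$$|f^a_k|\le\frac{C_1}N\sum_{j\le k+3}|f^a_j|+\beta_k,\qquad \|\beta\|\le C\ell^{1/5}\|f^a\|+O(\eta),$$

where $C_1$ does not depend on $\ell$.

Multiply this inequality by $e^{-4C_1k/N}$. The sum becomes a convolution of the weighted sequence with a kernel whose total mass tends to $1/4$ as $N\to\infty$. For large $n$ the mass is at most $1/2$, so Young's convolution inequality gives

$$\|f^a\|\le2e^{4C_1}\|\beta\|\le C\ell^{1/5}\|f^a\|+O(\eta).$$

For small $\ell$, it follows that $\|f^a\|=O(\eta)$. By (13), $\|q\|=O(\eta)$. ∎

We now fix such an $\ell$ and its function $g$. All later constants may depend on them.

**Proposition 3.** *For sufficiently small $\eta$ and under (7), the error system has exactly one equilibrium $q^*$ in $\mathcal Q$. It satisfies $\|q^*\|\le C\eta$, and its linearization has an eigenvalue with positive real part.*

**Proof of Proposition 3:** Let $\Psi=\nabla W-\alpha$. By Lemmas 1 and 4, on the ball $\|q\|\le c_0$,

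$$\Psi(0)=O(\eta),\qquad D\Psi=T_n(0)+O(\eta+\|q\|),\tag{16}$$

and $T_n(0)^{-1}$ is uniformly bounded. So $q\mapsto q-T_n(0)^{-1}\Psi(q)$ is a contraction of a small ball whose radius does not depend on $n$ or $\eta$. Its fixed point $q^*$ is $O(\eta)$. By Proposition 2, every equilibrium in $\mathcal Q$ lies in this ball.

The eigenvalues at $q^*$ are the points where

$$\widehat T(\lambda)=\lambda B(q^*)^\top B(q^*)+D\Psi(q^*)=T_n(\lambda)+O(\eta(1+|\lambda|))$$

is singular. Take a closed disk about $\lambda_1$, inside the open right half-plane, on whose boundary $T$ is invertible. For small $\eta$, $\widehat T^{-1}$ is uniformly bounded on the boundary. If the disk contained no eigenvalue, the maximum principle would give the same bound at $\lambda_1$. For small $\eta$, this contradicts the last assertion of Lemma 4. ∎

### B. Non-Equilibrium Analysis

We can now state the main result. Recall that $\theta_k-\theta_2$ is the angle between the links $z_k$ and $z_2$, measured from its value in the target formation.

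**Theorem 3.** *There are positive constants $\delta,C,n_0$ such that, for the strip with $n\ge n_0$, the mismatch (6) satisfies $\|\mu^0\|_\infty\le Cn^{-3}$ and has the following properties.*

1. *Suppose $\|\mu-\mu^0\|_*+\|\mu-\mu^0\|\le\delta n^{-2}$. Then exactly one shape in $\mathcal Q$ moves rigidly, and it is unstable. Every solution starting in $\mathcal A_\delta$ remains in $\mathcal A$. For Lebesgue almost every initial state in $\mathcal A_\delta$, we have $\limsup E\ge\delta^2$, and the solution does not converge to a rigid motion.*

2. *Suppose $\|\mu-\mu^0\|_\infty\le\delta n^{-3}$. Then statement 1 applies, and almost every solution starting in $\mathcal A_\delta$ satisfies $\limsup\|e\|\le Cn^{-1/2}$ and*

$$\max_k\Big(\limsup_{t\to\infty}(\theta_k-\theta_2)-\liminf_{t\to\infty}(\theta_k-\theta_2)\Big)\ge\delta.\tag{17}$$

**Proof of Theorem 3:** We choose $\eta$ small, then $\delta$ much smaller, then $n_0$ large. In particular (7) holds, and Proposition 3 gives the assertion about rigidly moving shapes.

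*Step 1: Solutions stay in $\mathcal A$.* By (2), $W\le C(E+\|f\|^2)$. With (3), this gives

$$\dot W\le-cW+C\|f\|^2.\tag{18}$$

By Lemma 1, $\|f\|\le C+C\delta\sqrt n$. Hence $\|q\|\le C+C\delta\sqrt n<\frac12c_0\sqrt n$ for all time.

*Step 2: A solution which stays slow converges to $q^*$.* Whenever $E\le\eta^2$, Proposition 2 gives $\|q\|\le C\eta$. Lemma 4 then gives $D\alpha=B^\top\Lambda+O(\eta)$. So (4) implies

$$\dot E\le-c\|\dot q\|^2+CE\qquad\text{whenever }E\le\eta^2.\tag{19}$$

Suppose $E\le\eta^2$ from some time on, and call that time $0$. Let $d=q-q^*$. By (3),

$$E=-\frac d{ds}\big(W-\langle\alpha(q^*),q\rangle\big)+O(\|d\|\,\|\dot d\|).$$

Integrating this and (19) gives $\int_0^S\|\dot d\|^2\le C+C\int_0^S\|d\|\|\dot d\|$ for every $S$. Therefore

$$\int_0^S\|\dot d\|^2\le C+C\int_0^S\|d\|^2,\tag{20}$$

with $C$ independent of $\eta$. Moreover, by (2) and (16),

$$B_0^\top B_0\,\dot d+T_n(0)d=O\big(\eta(\|d\|+\|\dot d\|)\big).\tag{21}$$

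Extend $d$ from $[0,S]$ to the real line by interpolating linearly to zero over the two adjacent unit intervals. Apply Plancherel's theorem to the extension. At frequencies $|\omega|\le\Omega$, use (21) and the bound on $T_n(\mathrm i\omega)^{-1}$ from Lemma 4. At frequencies $|\omega|>\Omega$, use (20). The result is

$$\int_0^S\|d\|^2\le C_\Omega+\big(C_\Omega\eta^2+C\Omega^{-2}\big)\int_0^S\|d\|^2.$$

Choose $\Omega$ large and then $\eta$ small, so that the coefficient in parentheses is at most $1/2$. Then $d$ and $\dot d$ are square integrable on $[0,\infty)$, and so $d\to0$.

By the center-stable manifold theorem [15, Theorem III.7] and Proposition 3, all forward orbits which stay sufficiently near $q^*$ lie on a $C^1$ submanifold of positive codimension. The states attracted to $q^*$ lie in countably many preimages of this submanifold under the flow, so they form a null set. Thus almost every solution has

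$$\limsup E\ge\eta^2.\tag{22}$$

Convergence to a rigid motion would force $E\to0$. This proves statement 1.

*Step 3: The oscillation is large.* The hypothesis of statement 2 implies that of statement 1 when $n\ge8$. It also gives $n^{5/2}\|\mu\|\le C$. By (18) and (11), for all large $s$ we have $\|q\|\le C$ and $\|X\|\ge c$. This proves the bound on $e$, and it gives $\|\rho\|_\infty\le\delta$ if $n_0$ is large.

Suppose (17) fails. Let $X_0,f_0$ be the values of $X,f$ at a sufficiently late time $s_0$. Then

$$\|X-X_0\|+\|f-f_0\|\le C\delta\qquad(s\ge s_0).$$

We show that such a nearly constant force does little work. Define

$$\Xi(Y)=\Big\langle f_0,\ e^{-\mathrm i\arg\sum_k\bar X_{0,k}Y_k}\,Y\Big\rangle .$$

This function is invariant under rotations of $Y$. Its first two derivatives are bounded on a ball of fixed radius about $X_0$. Since $\dot X-u$ is a real multiple of $\mathrm iX$ and $\langle\mathrm iX,u\rangle=0$,

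$$\frac d{ds}\Xi(X)=D\Xi(X)u=\langle f,u\rangle+O(\delta\sqrt E).$$

Substituting in (3) and integrating gives

$$\int_s^{s+S}E\le2W(s)+C\delta(1+S)\qquad(s\ge s_0,\ S>0).\tag{23}$$

Let $\eta_1<\eta$ be a constant to be chosen, and take $\delta\ll\eta_1^2$ and $n_0\ge1/\eta_1$. Call a time *quiet* if $E\le\eta_1^2$. Letting $S\to\infty$ in (23) shows that there is a quiet time after $s_0$.

At a quiet time $s$, Proposition 2 gives $W\le C_2\eta_1^2$, where $C_2$ does not depend on $\eta_1$. Put $S_1=1+4C_2$. By (23), the mean of $E$ over $[s+1,s+1+S_1]$ is at most $\eta_1^2/2+C\delta\le\eta_1^2$. So quiet times recur forever, with gaps of at most $S_1+1$.

Choose $\eta_1$ so that $e^{C(S_1+1)}\eta_1^2\le\eta^2/4$, with $C$ as in (19). Then (19) keeps $E\le\eta^2/4$ across every gap, so (22) fails. Hence (17) can fail only on a null set. ∎

The first statement of Theorem 3 allows perturbations whose individual entries are much larger than those of $\mu^0$. This lets us treat mismatches which nobody has designed.

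**Corollary 1.** *On the strip let $\mu_{jk}=\varepsilon w_{jk}$, where the $w_{jk}$ are independent copies of a fixed random variable with mean zero and variance one. There are constants $\delta,C,\gamma_0>0$ such that:*

1. *With probability at least $1-C\varepsilon^2n^5$, every solution starting in $\mathcal A_{\delta/\sqrt n}$ converges exponentially fast to a rigid motion.*
2. *If $\varepsilon=\gamma n^{-5/2}$ for a fixed $\gamma\in(0,\gamma_0]$, then with probability bounded away from zero as $n\to\infty$, almost no solution starting in $\mathcal A_\delta$ converges to a rigid motion.*

**Proof of Corollary 1:** Let $\delta$ be the smaller of the constants in Theorems 2 and 3. By Kolmogorov's maximal inequality, $\|\mu\|_*>\delta n^{-2}$ has probability at most $2\varepsilon^2n^5/\delta^2$. Theorem 2 gives statement 1.

Now let $\varepsilon=\gamma n^{-5/2}$. By Donsker's theorem, the partial sums of $n^2\mu$ along the four edge classes converge in law to four independent nondegenerate Brownian motions on $[0,1]$. The partial sums of $n^2\mu^0$ converge uniformly to $\frac32g$ for two classes and are zero for the other two. Wiener measure gives positive mass to every uniform neighborhood of a continuous function vanishing at $0$. So the probability that $n^2\|\mu-\mu^0\|_*<\delta/2$ is bounded away from zero.

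By the law of large numbers, $n^2\|\mu-\mu^0\|\to\sqrt2\,\gamma$ in probability. Taking $\gamma_0=\delta/3$ and applying Theorem 3 gives statement 2. ∎

## VI. Concluding Remarks

For triangulated formations, the convergence found in [1] holds uniformly up to mismatches of order $n^{-3}$ per link, and no further. In particular, no bound depending only on degrees, edge lengths and triangle shapes can guarantee it. Small distance errors also do not certify that a large formation has settled, since the fluttering strip eventually has $\|e\|=O(n^{-1/2})$.

The constants in Theorem 3 have not been computed, and the proof gives no practical value of $n_0$. We have not shown that the flutter is periodic. For random mismatches we have shown only that failure has positive probability at the critical order, and we do not know whether it becomes typical above that order. The corresponding exponents for thick, redundantly rigid formations also remain to be found.

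## VII. Appendix

**Proof of Lemma 1:** Let $j<k$ be adjacent. Either $p(k)=j$, or $p(k)$ is another neighbor of $j$ with label greater than $j$. By iteration, $x_k-x_j$ is a sum of at most $\Delta$ vectors $z_k,z_{p(k)},\dots$, all indexed by neighbors of $j$. So $e_{jk}$ is a smooth function of the coordinates $(\rho_l,\kappa_l)$ of these neighbors, with bounded derivatives.

Conversely, near the target, $\rho_k$ and $\kappa_k$ are smooth functions of the side lengths of at most two adjacent triangles, those created by $k$ and $p(k)$. The area bound controls their derivatives. Thus the Jacobian of $e$ with respect to $(\rho,\kappa)$ at zero has bounded entries, with boundedly many nonzero entries in each row and column, and the same is true of its inverse. Hence $cI\le D^2W(0)\le CI$. Locality also gives $\|D^2W(q)-D^2W(0)\|\le C\|q\|_\infty/\sqrt n$. Statement 1 follows for small $c_0$.

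Let $\zeta_k=\rho_k+\mathrm i(\theta_k-\theta_2)$. This is a linear function of $q$, and $|\zeta_k(\xi)|\le\|\xi\|_1/\sqrt n\le\sqrt2\|\xi\|$. So $z_k=z_k^0e^{\zeta_k}$ and its first two derivatives are bounded on $\mathcal Q$. Summing along paths of length at most $n$ bounds $X$, $DX$ and $D^2X$.

With agent 1 held fixed, a variation $(\delta\rho,\delta\kappa)=\xi/\sqrt n$ moves agent $l$ by

$$\sum_k\big[\delta\rho_k(x_k-x_{p(k)})+\mathrm i\,\delta\kappa_k(x_l-x_{p(k)})\big],$$

where $k$ runs through $l,p(l),\dots,2$ and $\delta\kappa_2=0$. Applying the Cauchy–Schwarz inequality and recentering, we get

$$|(DX\xi)_l|\le C\|\xi\|\big(|X_l|+\|X\|/\sqrt n\big).$$

In particular $\|DX\|\le C\|X\|$. So $X/\|X\|$ and $P$ have bounded derivatives. Moreover

$$B\xi=DX\xi-\mathrm i\omega(\xi)X,\qquad \omega(\xi)=\frac{\langle\mathrm iX,DX\xi\rangle}{\|X\|^2},\qquad|\omega(\xi)|\le C\|\xi\|.\tag{24}$$

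These facts prove statement 2. Finally, the edge vectors and their derivatives are bounded, as are the degrees. Hence $\|f\|+\|Df\|\le Cn^{5/2}\|\mu\|$, and statement 3 follows. ∎

**Proof of Lemma 3:** In this proof $u=B\xi$. It has zero mean, and by (24),

$$u_k-u_{k-1}=n^{-3/2}z_k\tau_k,\qquad \tau_k=\zeta_k(\xi)-\mathrm i\omega(\xi).\tag{25}$$

Put $H^2=n^{-1}\sum|\tau_k|^2$, so that $H\le C\|\xi\|$.

For a sequence indexed by an edge class, let its *variation norm* be its supremum norm plus its total variation. Since $z_k^0$ has period two, the edge vectors in a class have variation norm at most $C(1+\|q\|)$. By (25), $u$ has variation norm at most $CH/\sqrt n$. Summation by parts within each class gives

$$|\langle\alpha_\mu,\xi\rangle|=n^{5/2}\Big|\sum_{j\to k}\mu_{jk}\langle x_k-x_j,u_j\rangle\Big|\le Cn^2\|\mu\|_*(1+\|q\|)H.\tag{26}$$

This proves the first assertion.

Now let $\|q\|\le c_0$. Then $\operatorname{Re}z_k\ge1/4$ for all $k$, so $\|X\|\ge c$ and $D\omega$ is bounded. Differentiate in a unit direction $\tilde\xi$. The differentiated edge vectors have bounded variation norm. The vector $DB[\tilde\xi]\xi$ has zero mean and increments

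$$n^{-3/2}z_k\big(\zeta_k(\tilde\xi)\tau_k-\mathrm iD\omega[\tilde\xi]\xi\big)=O(n^{-3/2}\|\xi\|).\tag{27}$$

The same summation by parts gives $\|D\alpha_\mu\|\le Cn^2\|\mu\|_*$.

Next we show that

$$H^2\le C\|u\|\,\|\xi\|.\tag{28}$$

Take a block $I$ of $h+1$ consecutive agents, and let $u_I,\xi_I$ be the corresponding restrictions. On its $h$ links, $\tau_k=\tau_I+O(\sqrt{h/n}\,\|\xi_I\|)$ for a constant $\tau_I$. By (25), on this block

$$n^{3/2}u_k=\text{const}+\tau_Ix_k+O\big(h\sqrt{h/n}\,\|\xi_I\|\big).$$

The squared distances of these agents from their own centroid sum to at least $ch^3$. Therefore

$$h^3|\tau_I|^2\le Cn^3\|u_I\|^2+Ch^4n^{-1}\|\xi_I\|^2.$$

Cover all the links $z_k$ by such blocks with bounded overlap, and sum. For $1\le h\le n-1$ this gives

$$H^2\le C(n/h)^2\|u\|^2+C(h/n)^2\|\xi\|^2.$$

We have $\|u\|\le C\|\xi\|$, and (25) gives $\|\xi\|\le C\sqrt n\|\tau\|\le Cn^2\|u\|$. So $h$ can be chosen within a constant factor of $n\sqrt{\|u\|/\|\xi\|}$. This proves (28), and with (26) it gives the required bound on $\langle\alpha_\mu,\xi\rangle$.

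Finally, take the direction $\tilde\xi=\xi$ in the formula for the increments in (27), and use $\zeta_k(\xi)=\tau_k+\mathrm i\omega(\xi)$. This shows that $DB[\xi]\xi$ is a real combination of $\mathrm iu$ and $\mathrm iX$, plus a zero-mean vector with increments $n^{-3/2}z_k\tau_k^2$. The first two vectors are orthogonal to $u$, and the last has norm at most $CH^2$. The final assertion follows from (28). ∎

**Proof of Lemma 4:** By Lemma 3, the contribution of $\nu$ lies within the errors in statements 1 and 2. The gradient term in (8) contributes $-n\nabla_qU$ to $\alpha$. Each summand of $U$ depends on only three of the coordinates $(\rho,\kappa)$, so this contribution and its derivative are $O(1/n)$. This proves statement 1.

The derivative of $z_j-z_{j-2}$ in direction $\xi$ is

$$\zeta_{j-2}(\xi)(z_j-z_{j-2})+z_j\big(\zeta_j(\xi)-\zeta_{j-2}(\xi)\big).$$

For $\|q\|\le c_0$, the sequence $z_j-z_{j-2}$ has Euclidean norm $O(\|q\|/\sqrt n)$, and $|z_j-z_j^0|=O(\|q\|)$. Hence $Df^a=\Lambda+O(\|q\|)$. Since $f^a=O(\|q\|)$ and $B=B_0+O(\|q\|)$, statement 2 follows.

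For statement 3, embed $\mathbb C^n$ isometrically in $L^2(0,1)$ by sending $u$ to the function with value $\sqrt n\,u_k$ on $((k-1)/n,k/n]$. For $\xi=\sqrt n(\rho,\kappa)$, let $b\xi$ have value $n\kappa_k$ on this interval, with $\kappa_1=\kappa_2=0$. Then $\|b\|\le1$ and $\theta_k=\int_0^{k/n}b\xi$. We compute the three parts of $T_n$ in turn, taking $\xi$ and $\tilde\xi$ to be unit vectors.

*The matrix $B_0$.* Here $z_j^0=\frac12+\mathrm i(-1)^j\frac{\sqrt3}2$. Since $\|\rho\|_1+\|\kappa\|_1\le\sqrt2$, pairing the alternating terms gives

$$\sum_{j\le k}z_j^0(\rho_j+\mathrm i\theta_j)=\frac{\mathrm i}2\sum_{j\le k}\theta_j+O(1).$$

Also $X(0)$ is within $O(1/n)$ of the function $(\sigma-\frac12)/2$. Projecting off the rigid velocity fields therefore gives

$$B_0=\tfrac{\mathrm i}2Jb+O(1/n).\tag{29}$$

*The matrix $B_0^\top\Lambda$.* Let $v=Jb\tilde\xi$. By (29),

$$\langle B_0\tilde\xi,\Lambda\xi\rangle=-\frac12\sum_kv(k/n)G_{k-2}\sum_{j=k+1}^{k+2}\Big[\frac{\kappa_j+\kappa_{j-1}}2+(-1)^j\frac{\sqrt3}2(\rho_j-\rho_{j-2})\Big]+O(1/n).$$

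The function $gv$ has a bounded Lipschitz constant. Shifting indices thus cancels the $\rho$ terms up to $O(1/n)$, and leaves $-\frac32\int gv\,b\xi+O(1/n)$. Consequently, locally uniformly in $\lambda$,

$$T_n(\lambda)=K+b^\top\Theta(\lambda)b+O(1/n),\qquad \Theta(\lambda)=\tfrac32\big(T(\lambda)-I\big).\tag{30}$$

*The matrix $K$.* Let $a_k$ and $\hat a_k$ be the changes in the lengths of edges $\{k-1,k\}$ and $\{k-2,k\}$. In these coordinates the Hessian of $V$ at the target is $2I$. By the law of cosines, to first order,

$$\kappa_k=\frac{(-1)^{k+1}}{\sqrt3}\,(2\hat a_k-a_k-a_{k-1}).$$

So the $\kappa\kappa$ block of $K^{-1}$ is tridiagonal, with diagonal entries $1$ and adjacent entries $-1/6$. It follows that $bK^{-1}b^\top\to\frac23I$ on smooth functions, and hence strongly on $L^2(0,1)$.

Since $\Theta(\lambda)$ is compact, we conclude that

$$I+bK^{-1}b^\top\Theta(\lambda)\longrightarrow T(\lambda)$$

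in operator norm, locally uniformly in $\lambda$.

Put $Y=K^{-1}b^\top\Theta(\lambda)$. The identity $(I+Yb)^{-1}=I-Y(I+bY)^{-1}b$ also holds with $Y$ and $b$ exchanged. So, along any sequence of values of $n$, one of $I+Yb$ and $I+bY$ has uniformly bounded inverses exactly when the other does. By (30), $T_n=K(I+Yb)+O(1/n)$, while $I+bY\to T$. Both assertions of statement 3 follow. ∎
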